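\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Minimax Model Selection in Weakly Separable Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how small a misspecification can be detected when a candidate model is weakly separable, so that groups of regressors enter an unknown link through unknown, possibly nested, increasing aggregators. Suppose that the regression function has $d$ arguments and H\"older smoothness $s>d/4$, the link has $k$ arguments, and the largest aggregator has $p$. For every grouping, the minimax separation rate is, up to logarithmic factors, $n^{-2s/(4s+D)}$ with $D=\max\{d,\,k+p,\,2p\}$. In particular, separability of a single group can never be tested at the classical rate $n^{-2s/(4s+d)}$. The term $k+p$ yields rates strictly between the classical testing rate and the rate for estimating the link. A BIC type criterion attains the optimal rates for all candidate models at once, with unknown design density and heteroskedasticity. When the largest aggregator enters the link directly, the exponent in the lower bound persists if the aggregator is only required to be continuous.
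\end{abstract}

\section{Introduction}

This paper asks how well the data can tell which class of semiparametric models a regression function belongs to. It answers the question for weakly separable models. It gives a selection criterion and shows that no procedure can improve on it by more than a logarithmic factor.

\citet{korolev} proposes to choose among parametric, semiparametric, and nonparametric classes by a penalized Lagrange Multiplier (LM) statistic. Each class is written as a series regression, its statistic is scaled by the square root of the number of restrictions, and simpler classes receive a bonus. He proves consistency and leaves open the choice of the number of series terms and of the penalty. His series forms are linear in their coefficients, which covers partially linear and additive models.

The dimension reduction suggested by economic theory is usually of a different kind. The simplest example is
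\begin{equation}\label{basic}
Y_i=F\big(G(X_{1i},X_{2i}),X_{3i},\dots,X_{di}\big)+\varepsilon_i,\qquad E[\varepsilon_i|X_i]=0,
\end{equation}
where both the link $F$ and the aggregator $G$ are unknown. This restriction, known as functional or weak separability, justifies replacing a group of prices or inputs with an index \citep{leontief}. Its nested versions are the utility trees of \citet{strotz} and \citet{gorman}. It has been tested with flexible parametric forms \citep{berndt} and with revealed preference methods \citep{varian,barnett}. Estimation of such models and of other compositions of unknown functions is studied by \citet{pinkse}, \citet{hm}, \citet{jlt}, and \citet{sh}. I am not aware of any minimax rate for deciding whether such a structure is present.

The benchmark is the classical testing rate $n^{-2s/(4s+d)}$ of \citet{ingster}. It applies to parametric null hypotheses \citep{gl} and to nonparametric ones of small entropy \citep{gp}. Under suitable conditions it also applies to large linear null hypotheses, such as the exclusion of regressors \citep{cd,lundborg}. For a general null class, a minimum distance test attains the slower of the classical rate and the estimation rate determined by the entropy of the class. \citet{acw} have recently proved lower and upper bounds with such a term in quantile instrumental variables models. The estimation rate also governs tests of shape restrictions \citep{jn}.

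Neither answer is correct for separable models in general. Write rates as $n^{-2s/(4s+D)}$. In model~(\ref{basic}) the classical rate corresponds to $D=d$, and the rate for estimating $F$ corresponds to $D=2d-2$. I show that the minimax rate corresponds to $D=d+1$. For an arbitrary nested grouping, possibly conditional on control variables,
\begin{equation}\label{Dformula}
D=\max\{d,\ k+p,\ 2p\},
\end{equation}
where $k$ counts the arguments of the link and $p$ counts those of the largest aggregator. Thus the number of restrictions does not determine how a specification statistic should be scaled. One must also count the coefficients that enter the model nonlinearly.

The upper bound rests on an approximation result. The aggregators are only Lipschitz, yet smoothness of the regression function allows them to be encoded about as cheaply as $s$-smooth functions. The lower bound uses priors with matching moments, an idea due to \citet{lns} that \citet{jn} applied to testing. Here the matched parameters belong to an aggregator and are observed through a link that cannot itself be estimated. The term $k+p$ comes from a geometric mean of the numbers of linear and nonlinear coefficients. The same kind of term appears in the detection threshold for high-dimensional clustering in \citet{banks}, which suggested it to me.

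Section~\ref{setup} defines the models and the criterion, and Section~\ref{upper} gives its asymptotic properties. Section~\ref{lower} establishes optimality. Section~\ref{continuous} drops the monotonicity of the aggregator. Section~\ref{conclusion} discusses what remains open. Appendix~\ref{tables} tabulates examples, and Appendix~\ref{proofs} gives all proofs.

\section{Setup and Definitions}\label{setup}

\subsection{Classes of Models}

The data are i.i.d. observations $(Y_i,X_i,W_i)$, $i=1,\dots,n$, with
\[
Y_i=g(X_i,W_i)+\varepsilon_i,\qquad E[\varepsilon_i|X_i,W_i]=0.
\]
The regressors $X_i\in[0,1]^{d_x}$ may be grouped. The controls $W_i\in[0,1]^{d_w}$ may be absent, and $d=d_x+d_w$. Unless indicated otherwise, norms and inner products of functions are those of $L^2$ under Lebesgue measure. A model $c$ is a set of square integrable functions, and $\dist(g,c)=\inf_{f\in c}\|g-f\|$. I consider two types of models.

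A \emph{linear model} is a closed linear subspace of $L^2$. Linear parametric, partially linear, additive, and fully nonparametric specifications are of this type.

A \emph{separable model} is specified by a nonempty collection of \emph{groups}. These are proper subsets of $\{1,\dots,d_x\}$ with at least two elements, and any two of them are nested or disjoint. The \emph{parts} of a group $A$ are the maximal groups strictly contained in $A$, together with the singletons of $A$ that they do not cover. The parts of $\{1,\dots,d_x\}$, defined in the same way, are called \emph{blocks}.

Fix $\Lambda>1$. An \emph{index} for $A$ is a function $U_A$ of $x_A=(x_i)_{i\in A}$ such that
\begin{equation}\label{index}
U_A(u,\dots,u)=u,\qquad
\frac{1}{\Lambda|A|}\le\frac{U_A(x_A+re_i)-U_A(x_A)}{r}\le\frac{\Lambda}{|A|}
\end{equation}
for all $i\in A$ and $r>0$ for which the arguments lie in the cube. Here $e_i$ is a unit coordinate vector. The index of a singleton is the regressor itself. A \emph{system of indexes} assigns an index to each group so that every index is a function, called an aggregator, of the indexes of its parts.

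A function of $x$ is \emph{separable} if, for some system of indexes, it equals $F(U_{B_1},\dots,U_{B_J})$, where $B_1,\dots,B_J$ are the blocks and $F$ is any Borel function. The model consists of all $f\in L^2$ such that $f(\cdot,w)$ is separable for every $w$. Both the link and the indexes may depend on $w$.

If $b$ is the largest number of parts of a group, set
\[
k=J+d_w,\qquad p=b+d_w,
\]
and define $D_c$ by~(\ref{Dformula}). For a linear model, set $D_c=d$.

\begin{remark}
The first condition in~(\ref{index}) is a normalization. Any function whose partial derivatives are bounded above and away from zero can be transformed into an index for some $\Lambda$. Some bound of this kind is needed for $\dist(g,c)$ to be meaningful. Without it, an increasing function could label the cells of an arbitrarily fine grid, and the model would be dense in $L^2$.
\end{remark}

\subsection{Series Methods}

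Fix $s>0$ and let $\ell=\lceil s\rceil-1$. The H\"older ball $\Sigma_q(L)$ consists of functions on $[0,1]^q$ whose partial derivatives of order at most $\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are H\"older continuous with exponent $s-\ell$ and constant $L$.

Divide each axis into $a\ge2$ equal intervals. Let $\mathcal P_q$ be the space of functions on $[0,1]^q$ that are polynomials of degree at most $\ell$ in each coordinate on each of the $a^q$ cells. A system of indexes determines a linear \emph{series form}
\[
V=\{F(U_{B_1},\dots,U_{B_J}):F\in\mathcal P_J\}.
\]
Because the indexes are unknown, a separable model needs many series forms. Approximating every Lipschitz aggregator to accuracy $a^{-s}$ would take a family of log cardinality of order $a^{sb}$. For $s>1$, the next lemma shows that far fewer suffice.

\begin{lemma}\label{net}
For each separable model $c$ there is a constant $C$ with the following property. For every $a\ge2$ there is a finite family $\mathcal V_c$ of series forms with $\log|\mathcal V_c|\le Ca^b\log a$ such that every separable $g\in\Sigma_{d_x}(L)$ satisfies
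\[
\min_{V\in\mathcal V_c}\ \inf_{f\in V}\|g-f\|_\infty\le CLa^{-s}.
\]
The family does not depend on $L$.
\end{lemma}

\subsection{Model Selection Problem}

The researcher lists linear or separable models $c_1,\dots,c_K$ in order of preference, for instance by parsimony, with the fully nonparametric model last. The list need not be nested. The goal is to select the first model that contains $g$. No procedure can do this uniformly in $g$, since an earlier model may be almost correct. The question is how far from $g$ the earlier models must be. The answer will be expressed through
\[
\rho_{n,c}=n^{-2s/(4s+D_c)}.
\]

\begin{example}
Suppose that demand depends on two fuel prices, income, and age. The researcher considers an additive model, a model in which the two prices enter through an index, and a model in which the prices and income enter through one index. Here $d=4$. The second model has $(k,p)=(3,2)$ and the third has $(k,p)=(2,3)$. The values of $D_c$ are $4$, $5$, and $6$. With $s=2$ the rates are $n^{-1/3}$, $n^{-4/13}$, and $n^{-2/7}$. Table~\ref{examples} gives more examples.
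\end{example}

\subsection{Model Selection Criterion}

For model $c$, use
\begin{equation}\label{an}
a=\big\lceil n^{2/(4s+D_c)}\big\rceil .
\end{equation}
Split the sample into two halves. Let $\hat g_1$ and $\hat g_2$ be the least squares estimators in $\mathcal P_d$ computed from them, with generalized inverses where needed. Let $P_V$ be the orthogonal projection on a space $V$, and let $M_V=I-P_V$. For a linear model, define $\xi_c=\langle M_c\hat g_1,M_c\hat g_2\rangle$. For a separable model, define
\[
\xi_c=\int\min_{V\in\mathcal V_c}\big\langle M_V\hat g_1(\cdot,w),M_V\hat g_2(\cdot,w)\big\rangle\,dw .
\]
The integral is omitted if there are no controls. Because the two estimators are independent, no estimate of the error variance is needed to center this quadratic form.

Let $\tau_{n,c}=\rho_{n,c}$ if $c$ is linear or $d>\max\{k+p,2p\}$, and let $\tau_{n,c}=\rho_{n,c}\sqrt{\log n}$ otherwise. The selected model $\hat c$ minimizes
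\[
MSC(c_j)=T_{c_j}+j\kappa_n,\qquad T_c=\xi_c/\tau_{n,c}^2,
\]
where $\kappa_n\to\infty$. The upward testing version $\hat c^{UT}$ is the first model on the list with $T_c\le\kappa_n/2$. It exists because $T_{c_K}=0$.

\section{Asymptotic Theory for the Selection Criterion}\label{upper}

The constants in the following assumptions are fixed. Uniformity always refers to the set of distributions that satisfy them.

\begin{assumption}\label{design}
The density of $(X_i,W_i)$ on $[0,1]^d$ lies between constants $\underline f\in(0,1]$ and $\bar f\in[1,\infty)$.
\end{assumption}

\begin{assumption}\label{errors}
For some $\sigma>0$, $E[e^{\lambda\varepsilon_i}|X_i,W_i]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.
\end{assumption}

\begin{assumption}\label{smooth}
$g\in\Sigma_d(L)$, where $s>d/4$ and $L>0$.
\end{assumption}

The design density need not be smooth, and the errors may be heteroskedastic. The inequality $s>d/4$ is used only to ensure that $4s+D_c>2d$. Then $a^d/n$ tends to zero at a polynomial rate, so the nonparametric series regression is feasible.

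\begin{theorem}\label{statistic}
Let Assumptions~\ref{design}--\ref{smooth} hold and let $c$ be linear or separable. There is a constant $C$ such that, with probability at least $1-C/\kappa-o(1)$,
\begin{enumerate}
\item $T_c\ge\dist(g,c)^2/(2\tau_{n,c}^2)-\kappa/4$;
\item $T_c\le\kappa/4$ if $g\in c$.
\end{enumerate}
The $o(1)$ term is uniform in $\kappa>0$ and in the distribution.
\end{theorem}

\begin{theorem}\label{selection}
Let Assumptions~\ref{design}--\ref{smooth} hold and let $\kappa_n\to\infty$. Let $c_{j^*}$ be the first model that contains $g$. Then $P(\hat c=\hat c^{UT}=c_{j^*})\to1$, uniformly over distributions with
\[
\dist(g,c_j)\ge\sqrt{2K\kappa_n}\,\tau_{n,c_j}\quad\text{for all }j<j^*.
\]
\end{theorem}

Each incorrect model therefore has to be separated from the truth only at its own rate. The penalty $\kappa_n$ may diverge arbitrarily slowly. The procedure uses $s$ and $\Lambda$, but not $L$, $\sigma$, or the density bounds.

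\section{Minimax Optimality}\label{lower}

Define the minimax testing risk
\[
\mathcal R_n(c,\rho)=\inf_{\Psi}\Big\{\sup_{g\in c}P(\Psi=1)+\sup_{\dist(g,c)\ge\rho}P(\Psi=0)\Big\}.
\]
The infimum is over all tests, and both suprema are over distributions that satisfy Assumptions~\ref{design}--\ref{smooth}. The next theorem is the main result.

\begin{theorem}\label{minimax}
Let $c$ be any separable model, let $s>d/4$, and let $M_n\to\infty$. Then:
\begin{enumerate}
\item $\mathcal R_n(c,M_n\tau_{n,c})\to0$.
\item $\mathcal R_n\big(c,\rho_{n,c}(\log n)^{-4}\big)\to1$.
\item If $D_c=d$, then $\mathcal R_n(c,\rho_{n,c}/M_n)\to1$.
\end{enumerate}
Statements 2 and 3 hold even if the design is known to be uniform and the errors are known to be $N(0,\sigma^2)$ and independent of the design.
\end{theorem}

The classical exponent is thus attainable if and only if $k+p\le d$ and $2p\le d$. A model with a single group has $k+p=d+1+d_w$, so it always fails this condition.

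Theorem~\ref{minimax} also limits every selection procedure. Suppose that all models listed before $c$ are contained in $c$. A procedure that uniformly avoids selecting a later model when $g\in c$ defines a test of $c$. It must therefore select a misspecified model, with probability approaching one, along some sequence with $\dist(g,c)\ge\rho_{n,c}(\log n)^{-4}$.

\begin{remark}
The term $k+p$ can be explained informally. Consider functions of amplitude $\delta$ that vary on the scale $1/a$. Each of the $a^k$ coefficients of the link has signal-to-noise ratio $n\delta^2a^{-k}$. If the link were known, each of the $a^p$ coefficients of the aggregator would have ratio $n\delta^2a^{-p}$. When the first ratio is below one, the link is only weakly correlated with its best estimate, and the two ratios multiply. Individual coefficients of the aggregator are then invisible as long as
\[
n\delta^2a^{-p}\min\{1,\,n\delta^2a^{-k}\}\ll1 .
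\]
With $\delta=a^{-s}$, this gives the terms $2p$ and $k+p$. Lemma~\ref{mixtures} makes the argument precise.
\end{remark}

\section{Separability without Monotonicity}\label{continuous}

The alternatives used for statement 2 of Theorem~\ref{minimax} violate the slope bounds in~(\ref{index}) by a small margin. One may ask whether the slower exponent is caused by those bounds. To address this, consider separability with an arbitrary continuous aggregator. Let $\mathcal S_A(L)$ be the set of $g\in\Sigma_d(L)$ such that, for every $w$,
\[
g(x,w)=F_w\big(G_w(x_A),x_{-A}\big)
\]
for some continuous real function $G_w$ and some function $F_w$. If $A$ is a group of $c$, then $c\cap\Sigma_d(L)\subset\mathcal S_A(L)$.

\begin{theorem}\label{leontief}
Let Assumptions~\ref{design}--\ref{smooth} hold. Let $c$ be a separable model with $D_c>d$ in which some block $A$ is a group with $b$ parts.
\begin{enumerate}
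\item For every $L'\ge L$ there is a constant $C$ such that the minimax risk of testing
\[
g\in c\qquad\text{against}\qquad \dist\big(g,\mathcal S_A(L')\big)\ge\rho_{n,c}\,e^{-C\sqrt{\log n}}
\]
tends to one. This holds even with uniform design and Gaussian errors.
\item If $A$ is the only group and $p\ge k$, then the minimax risk of testing $g\in\mathcal S_A(L)$ against $\dist(g,\mathcal S_A(L))\ge\rho_{n,c}\log n$ tends to zero.
\end{enumerate}
\end{theorem}

In statement 1 the null aggregators can be nearly linear, since $\Lambda$ may be close to one. The alternatives are far from every function in $\Sigma_d(L')$ that admits a continuous aggregator. Hence the classical rate is never attainable for $\mathcal S_A(L)$ either. When $p\ge k$, the two statements give the exact exponent for this class. This includes the three-variable hypothesis $F(G(x_1,x_2),x_3)$, whose rate is $n^{-s/(2s+2)+o(1)}$.

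\section{Conclusion}\label{conclusion}

I have determined, up to logarithmic factors, the separation needed to rule out any weakly separable model with indexes satisfying~(\ref{index}). It depends on the grouping only through $D=\max\{d,k+p,2p\}$. The same number determines the rate-optimal series dimension and the scaling of the selection criterion.

Several questions remain open. The criterion requires the smoothness $s$, and it searches an exponentially large family whose construction is not explicit. It is a theoretical benchmark, and I do not know whether a polynomial-time procedure can match it. For the class in Section~\ref{continuous} with $k>p$, I have no matching upper bound. Finally, the least favorable aggregators are infinitely differentiable in $x$, but only their first derivatives are bounded uniformly in $n$. The rates may change if higher derivatives of the aggregators are known to be bounded, or if the link is required to be monotone.

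\appendix
\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{lemma}{0}

\section{Tables}\label{tables}

\begin{table}[ht]
\centering
\caption{Values of $D$ in the Minimax Rate $n^{-2s/(4s+D)}$}\label{examples}
\begin{tabular}{l|ccc|c|c}
Model & $d$ & $k$ & $p$ & $D$ & $\max\{d,2k,2p\}$\\ \hline\hline
$F(G(x_1,x_2),x_3)$ & 3&2&2&4&4\\
$F(G(x_1,x_2),x_3,x_4)$ & 4&3&2&5&6\\
$F(G(x_1,x_2,x_3),x_4)$ & 4&2&3&6&6\\
$F(G(x_1,x_2,w),x_3,x_4,w)$, $d_w=1$ & 5&4&3&7&8\\
$F(G_1(x_1,x_2),G_2(x_3,x_4),G_3(x_5,x_6))$ & 6&3&2&6&6\\
$F(G_1(G_2(x_1,\dots,x_4),x_5),x_6)$ & 6&2&4&8&8\\
$F(G(x_1,x_2),x_3,\dots,x_{10})$ & 10&9&2&11&18
\end{tabular}

\smallskip
\parbox{0.92\textwidth}{\footnotesize The classical rate corresponds to $D=d$. The last column corresponds to the slower of the classical rate and the rate for estimating a function of $\max\{k,p\}$ arguments.}
\end{table}

\section{Proofs}\label{proofs}

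Below, $C$ denotes constants that may depend on the model and on $s,L,L',\Lambda,\sigma,\underline f,\bar f$, but not on $n$ or $a$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide such constants. I write $h=1/a$. Except in the proof of Lemma~\ref{net}, $a$ is given by~(\ref{an}), $D=D_c$, and $n$ is large. Then
\begin{equation}\label{balance}
h^s\asymp\rho_{n,c},\qquad nh^{2s}\asymp h^{-D/2},\qquad nh^d\ge n^{1/C}.
\end{equation}

\subsection{Upper Bounds}

\begin{proof}[Proof of Lemma~\ref{net}]
Series forms are linear spaces, so it suffices to take $L=1$. Let $g\in\Sigma_{d_x}(1)$ be separable with indexes $(U_A)$. I attach a finite code to this pair.

Fix a group $A$ with $q\le b$ parts. For $t\in[0,1]^q$, let $x_A(t)$ be the vector in which all regressors of the $j$th part equal $t_j$, and let $G_A(t)=U_A(x_A(t))$. By the normalization in~(\ref{index}), $G_A$ is the aggregator of $A$. It is $\Lambda$-Lipschitz in the maximum norm. For a value $y$ of the regressors outside $A$, put
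\[
R_y(t,u)=g\big(x_A(t),y\big)-g\big((u,\dots,u),y\big).
\]
Then $R_y\in\Sigma_{q+1}(C)$ for all $y$. Also $R_y(t,G_A(t))=0$, because $g$ depends on $x_A$ only through $U_A$.

Fix a cell $Q\subset[0,1]^q$ and a corner $t_Q$ of it. Let $u_Q$ be $G_A(t_Q)$ rounded down to a multiple of $h$. The graph of $G_A$ over $Q$ lies in
\[
\Omega_Q=Q\times\{u\in[0,1]:|u-u_Q|\le(\Lambda+1)h\}.
\]
Let $\pi_y$ be the Taylor polynomial of $R_y$ of degree $\ell$ at $(t_Q,u_Q)$. Its coefficients are bounded by $C$, and $|R_y-\pi_y|\le Ch^s$ on $\Omega_Q$.

The polynomials $\pi_y$ span a space of dimension $r\le C$. As in Auerbach's lemma, choose $y_1,\dots,y_r$ such that the absolute determinant of $\pi_{y_1},\dots,\pi_{y_r}$ in this space is at least half of its supremum. By Cramer's rule, every $\pi_y$ is a linear combination of these polynomials with coefficients in $[-2,2]$. Round the Taylor coefficients of $\pi_{y_j}$ to multiples of $h^s$ to obtain $\tilde\pi_j$. On $\Omega_Q$,
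\begin{equation}\label{spanner}
\max_j|\tilde\pi_j|\le\sup_y|R_y|+Ch^s,\qquad
\sup_y|R_y|\le C\max_j|\tilde\pi_j|+Ch^s,
\end{equation}
where an empty maximum is zero.

The code lists $(u_Q,\tilde\pi_1,\dots,\tilde\pi_r)$ for all groups and all cells. There are at most $\exp(Ca^b\log a)$ codes. For each code that occurs, select one pair $(g',(U_A'))$ that produces it, and include the series form of $(U_A')$ in $\mathcal V_c$.

Let $(g',(U_A'))$ be the selected pair with the same code as $(g,(U_A))$. For $t\in Q$, the point $(t,G_A'(t))$ lies in $\Omega_Q$. Apply the first inequality in~(\ref{spanner}) to $g'$ and the second to $g$. This gives
\begin{equation}\label{swap}
\sup_{t,y}|R_y(t,G_A'(t))|\le Ch^s.
\end{equation}
Now start from any $x$ and visit the groups in order of increasing size. At group $A$, replace all regressors in $A$ with $U_A'(x_A)$, computed at the original $x$. Just before this step, the regressors in each part of $A$ equal the primed index of that part. By~(\ref{swap}), the step changes the value of $g$ by at most $Ch^s$. Hence
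\[
|g(x)-F(U_{B_1}',\dots,U_{B_J}')|\le Ch^s,
\]
where $F(u)$ is the value of $g$ when all regressors of block $j$ equal $u_j$. Since $F\in\Sigma_J(C)$, it is uniformly within $Ch^s$ of an element of $\mathcal P_J$.
\end{proof}

A real random variable $Z$ is called sub-Gaussian with parameter $v$ if $Ee^{\lambda Z}\le e^{\lambda^2v/2}$ for all $\lambda$.

\begin{lemma}\label{series}
There is an event, determined by the design, whose probability tends to one uniformly and on which the following holds. Write $\hat g_j=\bar g_j+\eta_j$, where $\bar g_j$ is the mean given the design. Then $\|\bar g_j-g\|_\infty\le Ch^s$. Given the design, $\eta_1$ and $\eta_2$ are independent, and:
\begin{enumerate}
\item[(a)] $\langle\eta_j,f\rangle$ is sub-Gaussian with parameter $C\|f\|^2/n$ for all $f\in L^2([0,1]^d)$;
\item[(b)] $\langle\eta_j(\cdot,w),f\rangle$ is sub-Gaussian with parameter $v_n\|f\|^2$, where $v_n=Ca^{d_w}/n$, for all $w$ and all $f\in L^2([0,1]^{d_x})$.
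\end{enumerate}
\end{lemma}

\begin{proof}
Use the orthonormal basis of $\mathcal P_d$ formed by rescaled tensor Legendre polynomials on each cell. The empirical Gram matrix $\hat\Gamma$ of a half sample is block diagonal, with blocks of bounded size. Its mean has eigenvalues in $[\underline f,\bar f]$. Each entry is an average of variables whose absolute values and variances are at most $Ca^d$. By Bernstein's inequality, the eigenvalues of both Gram matrices lie in $[\underline f/2,2\bar f]$ with probability at least $1-Ca^d\exp(-nh^d/C)$. This tends to one by~(\ref{balance}).

On a cell, $g$ is a polynomial plus a remainder bounded by $Ch^s$. Least squares reproduces the polynomial and does not increase the empirical norm of the remainder. By the eigenvalue bounds, the fitted remainder has squared $L^2$ norm at most $Ch^{2s+d}$ on the cell. Since it is a polynomial, it is bounded by $Ch^s$.

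Let $\alpha$ be the coefficient vector of the projection of $f$ on $\mathcal P_d$, and let $n_j$ be the size of the half sample. Then $\langle\eta_j,f\rangle$ is a weighted sum of the errors whose squared weights add up to $\alpha'\hat\Gamma^{-1}\alpha/n_j$. This proves (a). Evaluation at $w$ is represented on $\mathcal P_{d_w}$ by a function of squared norm at most $Ca^{d_w}$. Applying (a) to the product of this function and $f$ proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{statistic}]
Condition on a design in the event of Lemma~\ref{series}. For any operator $M$ of norm at most one, part (a) gives
\begin{equation}\label{pure}
E\langle M\eta_1,\eta_2\rangle^2\le\frac Cn\,E\|\eta_1\|^2\le\frac{Ca^d}{n^2}.
\end{equation}

First let $c$ be separable. Fix $w$ and suppress it in the notation. For $V\in\mathcal V_c$,
\begin{align*}
\langle M_V\hat g_1,M_V\hat g_2\rangle
={}&\langle M_V\bar g_1,M_V\bar g_2\rangle+\langle M_V\bar g_1,\eta_2\rangle+\langle M_V\bar g_2,\eta_1\rangle\\
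&+\langle\eta_1,\eta_2\rangle-\langle P_V\eta_1,\eta_2\rangle .
\end{align*}
Let $\beta=Ch^s$ be the bound on the biases. With $0/0=0$, define
\[
Z_1=\max_{V,\,j}\frac{|\langle M_V\bar g_j,\eta_{3-j}\rangle|}{\|M_V\bar g_j\|},\qquad
Z_2=\max_V|\langle P_V\eta_1,\eta_2\rangle| .
\]
Then, for all $V$,
\begin{align}
\big|\langle M_V\hat g_1,M_V\hat g_2\rangle-\langle\eta_1,\eta_2\rangle-\|M_Vg\|^2\big|
&\le2\|M_Vg\|(\beta+Z_1)+(\beta+Z_1)^2+Z_2\notag\\
&\le\tfrac12\|M_Vg\|^2+3(\beta+Z_1)^2+Z_2 .\label{sandwich}
\end{align}

Let $H=\log(4|\mathcal V_c|)\le Ca^b\log n$ and $m=\dim\mathcal P_J\le Ca^J$. The maximal inequality for sub-Gaussian variables gives $EZ_1^2\le Cv_nH$. To bound $Z_2$, let $\gamma$ be an independent standard Gaussian vector in $V$. Apply Lemma~\ref{series}(b) first to $\eta_2$ and then to $\eta_1$. For $|\lambda|v_n\le1/2$,
\begin{align*}
Ee^{\lambda\langle P_V\eta_1,\eta_2\rangle}
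&\le Ee^{\lambda^2v_n\|P_V\eta_1\|^2/2}
=Ee^{\lambda\sqrt{v_n}\langle\gamma,\eta_1\rangle}\\
&\le Ee^{\lambda^2v_n^2\|\gamma\|^2/2}
\le(1-\lambda^2v_n^2)^{-m/2}\le e^{m\lambda^2v_n^2}.
\end{align*}
Thus $EZ_2\le H/\lambda+m\lambda v_n^2$ for $0<\lambda\le1/(2v_n)$. Optimizing over $\lambda$ gives
\[
EZ_2\le Cv_n\big(\sqrt{mH}+H\big)\le\frac Cn\Big(a^{(k+p)/2}\sqrt{\log n}+a^p\log n\Big).
\]

Define $\xi_c^0=\int\min_V\|M_Vg(\cdot,w)\|^2dw$. In~(\ref{sandwich}), take minima over $V$ and integrate over $w$. The term $\langle\eta_1(\cdot,w),\eta_2(\cdot,w)\rangle$ does not depend on $V$, and its integral is controlled by~(\ref{pure}). It follows that
\begin{equation}\label{final}
\tfrac12\xi_c^0-Z\le\xi_c\le\tfrac32\xi_c^0+Z
\end{equation}
for a random variable $Z\ge0$ with
\[
EZ\le C\Big(h^{2s}+\frac{a^{d/2}+a^{(k+p)/2}\sqrt{\log n}+a^p\log n}{n}\Big)\le C\tau_{n,c}^2 .
\]
The last step uses~(\ref{balance}).

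Projecting $g(\cdot,w)$ on the first minimizing $V$ for each $w$ produces a member of $c$. Hence $\xi_c^0\ge\dist(g,c)^2$. If $g\in c$, Lemma~\ref{net} gives $\xi_c^0\le Ch^{2s}\le C\tau_{n,c}^2$. Markov's inequality now proves both statements.

If $c$ is linear, use the same expansion on $[0,1]^d$ with the single space $V=c$. Its last two terms add up to $\langle M_c\eta_1,\eta_2\rangle$, which is controlled by~(\ref{pure}), and $EZ_1^2\le C/n$. Thus~(\ref{final}) holds with $\xi_c^0=\dist(g,c)^2$ and $EZ\le C\rho_{n,c}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{selection}]
With probability tending to one, the conclusions of Theorem~\ref{statistic} hold with $\kappa=\kappa_n$ for all $K$ models. Then $T_{c_{j^*}}\le\kappa_n/4$, $T_{c_j}\ge-\kappa_n/4$ for $j>j^*$, and $T_{c_j}\ge(K-1/4)\kappa_n$ for $j<j^*$. Hence $MSC(c_{j^*})\le(j^*+1/4)\kappa_n$, while all other values of the criterion are at least $(j^*+3/4)\kappa_n$. The same inequalities give $\hat c^{UT}=c_{j^*}$.
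\end{proof}

\subsection{Lower Bounds}

In all lower bounds the design is uniform and the errors are Gaussian. After rescaling, $\sigma=1$. I use the standard reduction to two priors. Suppose that one prior is supported on the null, the other gives the alternative probability $1-o(1)$, and the total variation distance between the resulting laws of the data is $o(1)$. Then the minimax risk tends to one.

\begin{lemma}\label{moments}
Let $N\ge1$, $\Delta>0$, $\gamma>0$, and $\theta^*=1+\gamma\Delta$. There are probability measures $\nu_0$ on $[1-\Delta,1]$ and $\nu_1$ on $[1-\Delta,1]\cup\{\theta^*\}$ that have the same moments up to order $N$ and satisfy $\nu_1(\{\theta^*\})\ge e^{-2N\sqrt\gamma}$.
\end{lemma}

\begin{proof}
After an affine change of variable, the interval is $[-1,1]$ and the extra point is $y^*=1+2\gamma$. Lagrange interpolation at $y_j=\cos(j\pi/N)$, $j=0,\dots,N$, gives weights $\alpha_j$ with $f(y^*)=\sum_j\alpha_jf(y_j)$ for all polynomials $f$ of degree at most $N$. The sign of $\alpha_j$ is $(-1)^j$, which is the value at $y_j$ of the Chebyshev polynomial of degree $N$. Taking $f$ to be this polynomial yields
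\[
\textstyle\sum_j|\alpha_j|=\cosh\big(N\operatorname{arccosh}(1+2\gamma)\big)\le e^{2N\sqrt\gamma}.
\]
Let $\nu_0$ have masses proportional to the positive parts $\alpha_j^+$ at the $y_j$. Let $\nu_1$ have masses proportional to the negative parts $\alpha_j^-$ at the $y_j$ and to $1$ at $y^*$. Since $\sum_j\alpha_j=1$, both normalizing constants equal $\sum_j\alpha_j^+$.
\end{proof}

The next lemma concerns a fixed design. Suppose that each of $n$ observations belongs to exactly one \emph{column} and to at most one \emph{row}. Columns contain at most $n_C$ observations, and rows contain at most $n_R$. Let
\[
Y_i=\mu_{j(i)}f_i+\varepsilon_i,
\]
where $j(i)$ is the column of observation $i$, the $\mu_j$ are independent uniform signs, and the $\varepsilon_i$ are independent $N(0,1)$. If $i$ is in row $r$, then $f_i=f_i(\theta_r)$ is a real polynomial in a parameter $\theta_r$. Otherwise $f_i$ is a constant. For $\iota=0,1$, let $\mathbb P_\iota$ be the law of the data when the $\theta_r$ are drawn independently from $\nu_\iota$.

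\begin{lemma}\label{mixtures}
Suppose that all $|f_i|\le\bar\delta$ on the complex disc $|\theta-\theta_0|\le R$, where $\theta_0$ is real. Suppose that $\nu_0$ and $\nu_1$ are supported on $[\theta_0-\varkappa R,\theta_0+\varkappa R]$ with $\varkappa\le1/2$, and that they have the same moments up to order $N$. If $n\ge3$ and
\begin{equation}\label{snr}
\bar\delta^2n_R\,\min\{1,\ \bar\delta^2n_C\log n\}\le1,
\end{equation}
then $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le Cn\varkappa^{N/2}+2n^{-2}$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
Change the prior from $\nu_0$ to $\nu_1$ one row at a time. At most $n$ rows contain observations. By convexity of total variation, it suffices to bound the effect of one change by $C\varkappa^{N/2}+2n^{-3}$ when the parameters of all other rows are fixed.

Observations outside the current row have the same law before and after the change. Given these observations, the signs $\mu_j$ are independent, with means $m_j=\tanh(\sum_if_iY_i)$. The sum is over the observations of column $j$ outside the row. Given $\mu_j$, it has law $N(\mu_jv_j,v_j)$ with $v_j\le v:=\bar\delta^2n_C$. Except on an event of probability at most $2n^{-3}$, all these sums are bounded in absolute value by $v+\sqrt{8v\log n}$. Then
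\begin{equation}\label{posterior}
m_j^2\le C\min\{1,v\log n\}\quad\text{for all }j.
\end{equation}

Fix outside observations that satisfy~(\ref{posterior}). Let $LR_\theta$ be the conditional density of the observations in the row when its parameter is $\theta$, relative to the law of pure noise. Let $E_0$ denote expectation under pure noise. Introduce two independent copies of the signs and integrate out the Gaussian noise. This gives
\[
\Phi(\theta,\theta'):=E_0[LR_\theta LR_{\theta'}]=\prod_j\big(\cosh\beta_j+m_j^2\sinh\beta_j\big),
\qquad \beta_j=\sum_if_i(\theta)f_i(\theta'),
\]
where the last sum is over the intersection of the row with column $j$. The right side is analytic in $\theta$. When both parameters lie in the disc, $|\beta_j|\le v$ and $\sum_j|\beta_j|\le\bar\delta^2n_R$.

For $y\ge0$, the expression $\cosh y+m_j^2\sinh y$ is the moment generating function of a sign with mean $m_j^2$. It is at most $e^y$, and by Hoeffding's lemma it is at most $\exp(m_j^2y+y^2/2)$. Its power series has nonnegative coefficients, so these bounds apply to complex $\beta_j$ with $y=|\beta_j|$. By~(\ref{posterior}) and~(\ref{snr}),
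\[
|\Phi(\theta,\theta')|\le\exp\Big(C\min\{1,v\log n\}\sum_j|\beta_j|\Big)\le e^C .
\]
By Cauchy's estimate, the coefficient of $(\theta-\theta_0)^q$ in $\Phi$ is at most $e^CR^{-q}$ in absolute value. The signed measure $\nu=\nu_1-\nu_0$ annihilates all terms with $q\le N$. Therefore
\[
E_0\Big(\int LR_\theta\,d\nu(\theta)\Big)^2=\iint\Phi\,d\nu\,d\nu\le4e^C\sum_{q>N}\varkappa^q\le4e^C\varkappa^N .
\]
By the Cauchy--Schwarz inequality, the conditional total variation distance is at most $e^{C/2}\varkappa^{N/2}$.
\end{proof}

Let $\mathcal K=[1/20,19/20]^{d_x}$. The following lemma bounds the distance from a separable model by moving along level sets of an index.

\begin{lemma}\label{levels}
Let $f\in c$, where regressors 1 and 2 belong to a common group of $c$. Let $0<\gamma\le1/(20\Lambda^2)$. For each $w$ there is a map $Sx=x-\gamma_1(x)e_1+\gamma e_2$ on $\mathcal K$, with $\gamma/\Lambda^2\le\gamma_1(x)\le\Lambda^2\gamma$, such that every continuous $g$ satisfies
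\[
\int_{\mathcal K}\big(g(x,w)-g(Sx,w)\big)^2dx\le4\Lambda^2\|g(\cdot,w)-f(\cdot,w)\|^2 .
\]
\end{lemma}

\begin{proof}
Let $U$ be the index of the common group in a representation of $f(\cdot,w)$. By~(\ref{index}), there is a unique $\gamma_1(x)$ in the stated range with $U(Sx)=U(x)$. Hence $f(Sx,w)=f(x,w)$. With the other coordinates fixed, the first coordinate of $Sx$ is increasing in $x_1$, with difference quotients in $[\Lambda^{-2},\Lambda^2]$. A change of variables gives
\[
\int_{\mathcal K}(g-f)^2(Sx,w)\,dx\le\Lambda^2\|g(\cdot,w)-f(\cdot,w)\|^2.
\]
The triangle inequality completes the proof.
\end{proof}

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is supported on $[1/8,3/8]$ and equals one near $1/4$. For a grid cell $Q$ of side $h$ in any dimension, let $\chi_Q$ be the tensor product of $\chi$ rescaled to $Q$. In dimension zero there is one cell, and $\chi_Q=1$. I repeatedly use the following fact. If the derivatives of a function of each order $q\le\ell+1$ are bounded by $C\delta h^{-q}$, and $\delta=o(h^s)$, then the function belongs to $\Sigma_d(L)$ for large $n$.

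\begin{proof}[Proof of Theorem~\ref{minimax}]
For statement 1, apply Theorem~\ref{statistic} with $\kappa=M_n^2/2$ and reject when $T_c>\kappa/2$.

For statement 3, compare $g=0$ with $g=\delta\sum_Q\mu_Q\chi_Q$. Here $Q$ ranges over the cells of $[0,1]^d$, the $\mu_Q$ are independent uniform signs, and $\delta=h^sM_n^{-1/2}$. Label the regressors so that 1 and 2 share a group, and apply Lemma~\ref{levels} with $\gamma=h/2$. If $g(x,w)\ne0$, then $g(Sx,w)=0$ because of the support of $\chi$. Hence $\dist(g,c)\gtrsim\delta$, which eventually exceeds $\rho_{n,c}/M_n$.

With probability tending to one, every cell contains at most $2nh^d$ observations. Given such a design, the second moment of the likelihood ratio is $\prod_Q\cosh\beta_Q$ with $0\le\beta_Q\le2\delta^2nh^d$. This is at most $\exp(2\delta^4n^2h^d)\le\exp(C/M_n^2)\to1$. Statement 3 follows, and so does statement 2 when $D=d$.

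It remains to prove statement 2 when $D=\max\{k+p,2p\}$.

\emph{Step 1: Coordinates.} Let $A$ be a group with $b$ parts $A_1,\dots,A_b$. Label the regressors so that $1\in A_1$ and $2\in A_2$. Let $B$ be the block that contains $A$. Put $\omega_j=|A_j|/|A|$ and $\alpha=|A|/|B|$. Let $t_j$ be the mean of the regressors in $A_j$, let $u_0$ be the mean of those in $B$, and let $z\in[0,1]^{J-1}$ collect the means of the other blocks.

Means over disjoint sets of regressors are independent and have bounded densities. If the regressors are restricted to $[1/20,19/20]$, these densities are bounded away from zero on $[1/10,9/10]$.

Call $v\in[1/5,2/5]\times[3/5,4/5]^{b-1}$ a \emph{center} if $\omega_jv_j\in h\mathbb Z$ for all $j$. The number of centers is of order $h^{-b}$.

\emph{Step 2: Two fixed functions.} Let $r=1/(100\Lambda)$, and define on $\mathbb R^b$
\[
\lambda(y)=(\Lambda-1)\omega_1y_1-(1-\Lambda^{-1})\omega_2y_2,\qquad
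\varrho(y)=(1-\Lambda^{-1})\big(\min_j\omega_j\big)\,(r/2-|y|_\infty)_+ .
\]
Let $\psi$ be the convolution of $\max\{-\varrho,\min\{\lambda,\varrho\}\}$ with a smooth even probability density of sufficiently small support. Then $\psi$ is smooth and supported on $\{|y|_\infty\le r\}$, and it equals $\lambda$ on $\{|y|_\infty\le r_0\}$ for some $r_0\in(0,r)$. Maxima, minima, and averages preserve bounds on slopes. Hence
\begin{equation}\label{slopes}
-(1-\Lambda^{-1})\omega_j\le\partial_j\psi\le(\Lambda-1)\omega_j,\qquad|\psi|\le1/100 .
\end{equation}
For each center, let $\psi_v(t)=\psi((t-v)/h)$. The boxes $\{|t-v|_\infty\le rh\}$ are disjoint and do not meet the diagonal.

Let $\phi:\mathbb R\to[-1,1]$ be supported on $[-1/4,1/4]$, with $\phi(y)=y$ on $[-1/8,1/8]$ and
\begin{equation}\label{gevrey}
\|\phi^{(q)}\|_\infty\le C_\phi^{q+1}(q!)^2\quad\text{for all }q\ge0,
\end{equation}
where $C_\phi\ge1$. Such a function is the product of $y$ and a standard cutoff of Gevrey class two.

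\emph{Step 3: The regression functions.} Let $I$ range over the cells of the $w$-space, $Q$ over the cells of the $z$-space, and $m$ over the integers. For signs $\mu_{ImQ}$ and parameters $\theta_{Iv}\in[0,2]$, define
\begin{equation}\label{family}
g=\delta\sum_{I,m,Q}\mu_{ImQ}\,\chi_I(w)\chi_Q(z)\,\phi(u_I/h-m),\qquad
u_I=u_0+\alpha h\sum_v\theta_{Iv}\psi_v(t).
\end{equation}
Since $|u_I-u_0|\le h/50$, the term $(I,m,Q)$ vanishes outside the \emph{column}
\[
\{w\in I,\ z\in Q,\ -1/2\le u_0/h-m<1/2\}.
\]
The parameter $\theta_{Iv}$ affects $g$ only on the \emph{row} $\{w\in I,\ |t-v|_\infty\le rh\}$. The columns are disjoint and have volume at most $Ch^k$. The rows are disjoint and have volume at most $Ch^p$. Since $k,p\le d$, Chernoff's bound and~(\ref{balance}) show that, with probability tending to one, Lemma~\ref{mixtures} can be applied with $n_C=Cnh^k$ and $n_R=Cnh^p$. For such designs,
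\begin{equation}\label{enough}
\text{condition (\ref{snr}) holds for large $n$ whenever }\bar\delta\le Ch^s/\sqrt{\log n}.
\end{equation}
Indeed, $n\bar\delta^2\le Ch^{-D/2}/\log n$. If $D=2p$, then $\bar\delta^2n_R\le C/\log n$. If $D=k+p$, then $\bar\delta^4n_Rn_C\log n\le C/\log n$.

Take $\delta=h^s/\sqrt{\log n}$, so that $g\in\Sigma_d(L)$. If all $\theta_{Iv}\in[0,1]$, then $g\in c$. To see this, fix $w\in I$. Give each group that does not contain $A$ the mean of its regressors as its index. Give each group $A'\supseteq A$ the mean of its regressors plus $(|A|/|A'|)h\sum_v\theta_{Iv}\psi_v(t)$. The derivative of the latter index in a regressor of $A_j$ has the form $(1+\theta_{Iv}\partial_j\psi/\omega_j)/|A'|$. By~(\ref{slopes}), all these functions satisfy~(\ref{index}). Each is a function of the indexes of its parts, and the indexes of the blocks are $u_I$ and the coordinates of $z$.

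\emph{Step 4: The priors cannot be distinguished.} Let
\[
N=\lceil\log n\rceil,\qquad R=\frac1{2C_\phi N},\qquad\varkappa=e^{-4},\qquad\Delta=\varkappa R,\qquad\theta^*=1+\frac{\Delta}{N^2}.
\]
Take $\nu_0$ and $\nu_1$ from Lemma~\ref{moments}, so that $\nu_1(\{\theta^*\})\ge e^{-2}$. Draw the signs uniformly and the $\theta_{Iv}$ from $\nu_0$ or $\nu_1$, all independently. The first prior is supported on $c$.

At an observation in a row, $g$ equals the sign of its column times
\[
\delta\chi_I\chi_Q\,\phi(u_0/h-m+\alpha\theta\psi_v).
\]
Replace this function of $\theta$ with its Taylor polynomial of degree $N$ at $\theta=1$. By~(\ref{gevrey}), the $q$th coefficient is at most $\delta C_\phi(C_\phi N)^q$ in absolute value. The polynomial is therefore bounded by $2C_\phi\delta$ on the disc $|\theta-1|\le R$. On the supports of the priors, the remainder is at most $\delta C_\phi(\varkappa/2)^{N+1}\le Cn^{-4}$. Thus the replacement changes each law of the data by $o(1)$ in total variation. By~(\ref{enough}), Lemma~\ref{mixtures} applies, and $\varkappa^{N/2}\le n^{-2}$. The total variation distance between the two laws tends to zero.

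\emph{Step 5: The second prior is separated from $c$.} Let $f\in c$ and $w\in I$. Take $S$ from Lemma~\ref{levels} with $\gamma=r_0h/(2\Lambda^2)$. Let $E_I$ be the set of $x\in\mathcal K$ such that
\begin{enumerate}
\item[(i)] $|t-v|_\infty\le r_0h/2$ for a center $v$ with $\theta_{Iv}=\theta^*$;
\item[(ii)] $u_0/h$ is within $1/20$ of an integer.
\end{enumerate}
For $x\in E_I$, both $x$ and $Sx$ lie in the region where $\psi_v$ is affine, and they have the same $z$. Since $\gamma_1(x)\ge\gamma/\Lambda^2$,
\begin{align*}
|B|\big(u_I(x)-u_I(Sx)\big)
&=\big(1+\theta^*(\Lambda-1)\big)\gamma_1(x)-\big(1-\theta^*(1-\Lambda^{-1})\big)\gamma\\
&\ge(\theta^*-1)(1-\Lambda^{-1})\gamma\gtrsim hN^{-3}.
\end{align*}
At both points, $u_I/h$ is within $1/20+1/200+1/50<1/8$ of the same integer, so $\phi$ is evaluated on its linear piece. Hence
\[
|g(x,w)-g(Sx,w)|\gtrsim\delta N^{-3}\chi_I(w)\sum_Q\chi_Q(z)\qquad\text{on }E_I.
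\]

If $A=B$, then (i) implies (ii), because $\sum_j\omega_jv_j\in h\mathbb Z$. If $A\ne B$, then for each $x_A$ condition (ii) holds on a set of values of $x_{B\setminus A}$ whose measure is bounded away from zero. By the density bounds in Step 1, each center with $\theta_{Iv}=\theta^*$ contributes at least $h^b/C$ to $\int_{E_I}(\sum_Q\chi_Q)^2dx$. Apply Lemma~\ref{levels} and integrate over $w$ to obtain
\[
\|g-f\|^2\gtrsim\delta^2N^{-6}h^p\,\#\{(I,v):\theta_{Iv}=\theta^*\}.
\]
The count is binomial with mean of order $h^{-p}$. With probability tending to one, therefore, $\dist(g,c)\gtrsim\rho_{n,c}(\log n)^{-7/2}$. This proves statement 2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{leontief}]
For statement 1, use the notation of Steps 1--3 above. Now $A=B$ and $\alpha=1$, so $u_0=\sum_j\omega_jt_j$. Associate with each center the integer $m(v)=\sum_j\omega_jv_j/h$. In place of~(\ref{family}), define for all real parameters
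\[
g=\delta\sum_{I,m}\chi_I(w)\,\varphi_{Im}(t)\,\zeta_{Im}(z),
\]
where
\[
\varphi_{Im}(t)=\phi(u_0/h-m)+\sum_{v:\,m(v)=m}\theta_{Iv}\psi_v(t),\qquad
\zeta_{Im}=\sum_Q\mu_{ImQ}\chi_Q .
\]
On the support of $\psi_v$, $|u_0/h-m(v)|\le1/100$. Since $\phi(y)=y$ on $[-1/8,1/8]$, this function coincides with~(\ref{family}) when all $\theta_{Iv}\in[0,1]$. It then belongs to $c$.

Choose $y^*$ with $\psi(y^*)>0$, and let $\theta^*=3/\psi(y^*)$. Put
\[
N=\big\lceil4\sqrt{\log n}\,\big\rceil,\qquad R=e^{\sqrt{\log n}},\qquad\delta=\frac{h^s}{R\sqrt{\log n}} .
\]
Take the priors of Lemma~\ref{moments} with $\Delta=1$ and this $\theta^*$. Then $\pi^*:=\nu_1(\{\theta^*\})\ge e^{-C\sqrt{\log n}}$, and all functions in the supports of the priors belong to $\Sigma_d(L)$. They are affine in each parameter and bounded by $2R\delta$ on $|\theta|\le R$. By~(\ref{enough}), Lemma~\ref{mixtures} applies with $\theta_0=0$ and $\varkappa=\theta^*/R$. Since $\varkappa^{N/2}\le n^{-2+o(1)}$, the total variation distance tends to zero.

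It remains to bound the distance from $\mathcal S_A(L')$ under the second prior. Let $\|\cdot\|_*$ be the $L^2$ norm in $x_{-A}$. All $\zeta_{Im}$ have the same norm $\varsigma\gtrsim1$. Only $O(h^{-1})$ values of $m$ are relevant, and $\sum_Q\|\chi_Q\|_*^4\le Ch^{J-1}\le Ch$. By Hoeffding's inequality, with probability tending to one,
\begin{equation}\label{angles}
|\langle\zeta_{Im},\zeta_{Im'}\rangle_*|\le\varsigma^2/2\quad\text{for all $I$ and all relevant }m\ne m'.
\end{equation}

Form disjoint triples of centers that are consecutive in the first coordinate. The number of triples can be taken of order $h^{-b}$, and the values of $m(v)$ within a triple are distinct. For a triple, let $\Omega$ be the union of the three lattice cells $\{t:|t_j-v_j|\le h/(2\omega_j)\text{ for all }j\}$. These boxes $\Omega$ have disjoint interiors. Call a pair $(I,\Omega)$ \emph{active} if all three parameters equal $\theta^*$. With probability tending to one, at least $h^{-p}(\pi^*)^3/C$ pairs are active.

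Let $f\in\mathcal S_A(L')$. Write $x_A=x^\circ+x_A(t)$, where $x^\circ$ has mean zero on each part and $x_A(t)$ equals $t_j$ on part $j$. Fix an active pair, a point $w\in I$ with $\chi_I(w)=1$, and $x^\circ$ with $|x^\circ|_\infty\le1/10$. Regard $f$, $g$, and the aggregator $G_w$ of $f$ as functions of $t\in\Omega$. Write $f_t$ and $g_t$ for the resulting functions of $x_{-A}$.

At each of the three points $v+hy^*$, $\varphi_{Im(v)}\ge2$. Name these points $t^1,t^2,t^3$ so that $G_w(t^2)$ lies between $G_w(t^1)$ and $G_w(t^3)$. Let $v^2$ be the center of $t^2$, and let $m_2=m(v^2)$. Since $b\ge2$, there is a path in $\Omega$ from $t^1$ to $t^3$ that avoids the box $\{|t-v^2|_\infty\le rh\}$. By continuity, some point $t^0$ of this path has $G_w(t^0)=G_w(t^2)$. Hence $f_{t^0}=f_{t^2}$.

On the other hand, $g_{t^2}=\delta\alpha_2\zeta_{Im_2}$ with $\alpha_2\ge2$. Also $g_{t^0}=\delta\alpha_0\zeta_{Im}$, where either $m\ne m_2$ or $|\alpha_0|\le1$. In both cases $\|g_{t^2}-g_{t^0}\|_*\ge\delta\varsigma$, by~(\ref{angles}) in the first. Thus
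\begin{equation}\label{gap}
\|f_t-g_t\|_*\ge\delta\varsigma/2\quad\text{for some }t\in\Omega.
\end{equation}

The function $f-g$ belongs to $\Sigma_d(L+L')$. For $0<h_1\le h$, choose a cube of side $h_1$ in $\Omega$ that contains this $t$. Apply Taylor's theorem and the equivalence of norms on polynomials on that cube, and then integrate over $x_{-A}$. This gives
\[
\|f_t-g_t\|_*^2\le Ch_1^{-b}\int_\Omega\|f_{t'}-g_{t'}\|_*^2\,dt'+Ch_1^{2s}.
\]
Let $h_1$ be a small constant multiple of $\delta^{1/s}$. By~(\ref{gap}), the integral is at least $\delta^{2+b/s}/C$. Integrate over $x^\circ$, integrate over the set $\{\chi_I=1\}$, whose volume is of order $h^{d_w}$, and sum over the active pairs. This yields
\[
\|f-g\|^2\gtrsim\delta^{2+b/s}h^{-b}(\pi^*)^3\ge h^{2s}e^{-C\sqrt{\log n}},
\]
which proves statement 1.

For statement 2, note that $D=2p$. Let $g\in\mathcal S_A(L)$ and fix $w$. The segment from a minimizer of $G_w$ to a maximizer meets every level set of $G_w$. Hence
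\[
g(x,w)=\tilde F_w\big(u_w(x_A),x_{-A}\big),
\]
where $u_w$ takes values in $[0,1]$ and $\tilde F_w\in\Sigma_J(C)$ is obtained by restricting $x_A$ to that segment.

Consider the product grid with $\ell+1$ equally spaced points in each of the $a$ intervals on every axis. For each grid value of $w$, record an element of $\mathcal P_J$ with rounded coefficients that is uniformly within $Ch^s$ of $\tilde F_w$. For each grid value of $(x_A,w)$, record $u_w(x_A)$ rounded down to a multiple of $h^{s+1}$. The record determines $g$ on the grid to within $Ch^s$. By Lagrange interpolation on each cell, it determines $g$ everywhere to within $Ch^s$. Thus $\mathcal S_A(L)$ contains a uniform $Ch^s$-net $\mathcal N$ with
\[
\log|\mathcal N|\le C(a^k+a^p)\log n\le Ca^p\log n.
\]

Let $\xi=\min_{f\in\mathcal N}\langle\hat g_1-f,\hat g_2-f\rangle$. Repeat the derivation of~(\ref{sandwich}) on $[0,1]^d$, with $\bar g_j-f$ in place of $M_V\bar g_j$ and without the term $Z_2$. By Lemma~\ref{series}(a), $EZ_1^2\le Ca^p(\log n)/n$. Hence~(\ref{final}) holds for $\xi$, with $\xi^0=\min_{f\in\mathcal N}\|g-f\|^2$ and $EZ\le C\rho_{n,c}^2\log n$. Under the null $\xi^0\le C\rho_{n,c}^2$, and under the alternative $\xi^0\ge\rho_{n,c}^2(\log n)^2$. The test that rejects when $\xi>\rho_{n,c}^2(\log n)^{3/2}$ therefore has risk tending to zero.
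\end{proof}

\end{document}
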